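# Separating Centralized and Decentralized Critics by the Equilibria They Select

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact centralized and decentralized critics give decentralized actors the same expected policy gradient, and the centralized critic adds variance. This has been taken to mean that a centralized critic cannot free agents from a shadowed equilibrium. We determine how far this inference holds for softmax advantage actor-critic with step size $\eta$ and logits clipped to a range $L$. With decentralized critics, agents never leave a strict Nash equilibrium. With a centralized critic, they leave a suboptimal one after $\exp((1+o(1))L^2/(4\eta\kappa))$ steps, where $\kappa$ is an explicit measure of the gain from deviating jointly. This gives a sharp threshold on the growth of $L$. Below it, the centralized critic leads almost surely to a global optimum in every fully observable cooperative game without unilateral ties. Under partial observability and slowly growing $L$, the actors can converge only to a policy that is optimal even among centralized policies.

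## 1 Introduction

Centralized Training for Decentralized Execution is commonly implemented by training decentralized actors against one centralized critic [3, 4]. Lyu, Xiao, Daley and Amato [1] compared this design (IACC) with independent actor-critic (IAC). For converged critics, they showed that the expected gradients coincide and that the centralized variance is at least as large. They concluded, with the Climb Game [5] as their example, that centralization does not help with cooperation. The journal version [2] maintains this conclusion.

Both results describe one update of one agent, while the conclusion concerns a whole training run. A centralized critic also correlates the agents' updates: when several agents happen to try a good joint action, all of them are reinforced at once. We show that this effect can decide where training ends. We keep the assumption of exact critics, and give both methods the same value baseline and exploration floor.

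First, we characterize the limits of IACC. They range from all strict Nash equilibria to the global optima alone, depending on one constant in the exploration schedule (Theorem 1). IAC is trapped by every strict equilibrium under every schedule. Equality of expected gradients therefore cannot be improved to equality of outcomes.

Second, we prove a lower bound on the time IACC needs to leave a shadowed equilibrium, and an upper bound that matches it, including the constant in the exponent (Theorem 2).

Finally, we show that under partial observability the same mechanism can prevent convergence altogether (Theorem 3).

## 2 Related Work

Later comparisons of the two critics also study the gradient estimator. Kuba et al. [6] bound the excess variance of the centralized critic. Wang et al. [7] note that one agent's mistake disturbs its teammates' updates, an effect our proofs must control.

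Several works show that multi-agent policy gradient gets stuck. Ye et al. [8] prove convergence to suboptimal policies with exact gradients. Giannou et al. [9] prove local convergence to strict equilibria with stochastic gradients. Li, Lai and Wang [10] exhibit coordination traps for stochastic softmax updates in common-reward bandits. We find the exact amount of exploration at which such traps disappear for a centralized critic.

Optimal equilibria can be reached by purpose-built methods. These include adaptive play [13], aspiration learning [14, 15], actors that run equilibrium-selection rules [16], and reduction to a single agent [8]. The closest in mechanism is Chasparis [15], where reinforcement depends on an aspiration level and simultaneous trembles move play between equilibria. Here the value baseline acts as the aspiration level. Comparing the costs of rare transitions is the idea behind stochastic stability [18], and our threshold is analogous to Hajek's for simulated annealing [17].

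For a single agent, Chung et al. [11] and Liu et al. [12] show that baselines with equal expected updates can produce different dynamics. Proposition 1 is a multi-agent counterpart of the monotone "ratchet" in [12]. To our knowledge, the separation between exact critics, the escape exponent and the threshold are new.

## 3 Background

### 3.1 Cooperative Games

Until Section 5.2 we consider fully observable Dec-POMDPs. There are $n\ge2$ agents with $K\ge2$ actions each, finitely many states, a common reward, and a discount $\gamma\in(0,1)$. The initial distribution has full support. Episodes may terminate, so matrix games are included.

For a joint policy $\pi$, let $J(\pi)$ be the expected return, $A^\pi=Q^\pi-V^\pi$ the advantage, and $\mu^\pi$ the normalized discounted state distribution. Full support gives $\mu^\pi(s)\ge\mu_0>0$ for all $\pi$ and $s$.

Let $\sigma$ be a deterministic joint policy. A *deviation* is a pair $(s,\mathbf a)$ with $\mathbf a\ne\sigma(s)$. Its *size* $d$ is the number of agents with $a_i\neq\sigma_i(s)$, and it is *unilateral* if $d=1$. A *unilateral tie* is a unilateral deviation with $A^\sigma=0$. For almost every reward table, no $\sigma$ has one. We call $\sigma$ a *strict equilibrium* if $A^\sigma<0$ on all unilateral deviations. Define

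$$\kappa(\sigma)=\inf\{\kappa\ge0:\ A^\sigma(s,\mathbf a)\le\kappa\,(d-1)\text{ for every deviation}\}.$$

Thus $\kappa<\infty$ exactly for Nash equilibria, and $\kappa=0$ exactly for optimal policies. For an equilibrium of a two-agent matrix game, $\kappa$ is its payoff shortfall from the optimum. We use the conventions $1/\infty=0$ and $1/0=\infty$.

### 3.2 Multi-Agent Actor Critic Methods

Actors are tabular, with $\pi_i(b\mid s)\propto e^{\theta_i(s,b)}$. Fix any $\eta>0$. Step $t$ draws $s\sim\mu^{\pi_t}$ and $\mathbf a\sim\pi_t(\cdot\mid s)$. Each agent then takes a gradient step and applies a floor:

$$\theta_i\leftarrow\theta_i+\eta\,\hat A_i\,\nabla_{\theta_i}\log\pi_i(a_i\mid s),\qquad \theta_i(s,b)\leftarrow\max\Big\{\theta_i(s,b),\ \max_c\theta_i(s,c)-L_t\Big\}.$$

The sequence $L_t$ is deterministic and nondecreasing, and the initial logits have range at most $L_0$. Every action therefore has probability at least $e^{-L_t}/K$. The methods differ only in the critic.

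| Method | Critic | $\hat A_i$ |
|---|---|---|
| IACC | Centralized | $A^\pi(s,\mathbf a)$ |
| IAC | Decentralized | $\mathbb E[A^\pi(s,\mathbf a)\mid s,a_i]$ |

The score depends only on $(s,a_i)$, so both theorems of [1] hold here. The expected gradients are equal, and each agent's variance is at least as large under IACC.

**Notation.** Given $\sigma$, each triple $k=(i,s,b)$ with $b\ne\sigma_i(s)$ has a *gap*

$$u_k=\theta_i(s,\sigma_i(s))-\theta_i(s,b).$$

Let $N$ be the number of gaps. Let $U_\sigma(M)$ be the neighborhood of $\sigma$ in which all gaps are at least $M$. We call $\sigma$ a *trap* if, for some $M$, a run that is in $U_\sigma(M)$ at any time has positive conditional probability of converging to $\sigma$.

## 4 Convergence Analysis

In this section, we identify the traps of both methods and then give two examples.

### 4.1 A Sharp Threshold

**Proposition 1.** *Let $\sigma$ be a strict equilibrium. For all large $M$, every $\eta$ and every schedule $L_t$, IAC never leaves $U_\sigma(M)$. If $L_t\to\infty$, it converges from there to $\sigma$ almost surely.*

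For IACC we need three lemmas. The first two bound the chance of escape from above and below. The third moves any policy close to a deterministic one.

**Lemma 1.** *Let $\sigma$ be a strict equilibrium, and let $F(u)=e^{-\lambda u^2}$ with $0<\lambda<1/(4\eta\kappa(\sigma))$. If $A^\sigma<0$ on every deviation, $F(u)=\exp(-e^{u/2})$ is also allowed. Let $M$ be sufficiently large and $M'\ge M$. Given $\pi_t\in U_\sigma(M')$, IACC leaves $U_\sigma(M)$ within the next $T\le\infty$ steps with probability at most*

$$\frac N{F(M)}\Big(F(M')+\sum_{j=t}^{t+T-1}F(L_j)\Big).\tag{1}$$

*If $\sum_jF(L_j)<\infty$, then almost every run that stays in $U_\sigma(M)$ converges to $\sigma$, and $\sigma$ is a trap.*

**Lemma 2.** *Let $\sigma$ be deterministic and suboptimal, with no unilateral tie. There are $M,\beta>0$ such that the following holds as $L\to\infty$, on time intervals where $L\le L_t\le(1+o(1))L$. From every policy in $U_\sigma(M)$, IACC reaches $\{J\ge J(\sigma)+\beta\}$ within $e^{2L}$ steps with probability at least*

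$$\exp\Big(-\Big(\frac1{4\eta\kappa(\sigma)}+o(1)\Big)L^2\Big).$$

**Lemma 3.** *Suppose the game has no unilateral ties, and fix $M,\beta>0$. There are $p>0$ and $\ell$ such that the following holds whenever $L_t$ is large enough. From every policy $\pi$, with probability at least $p$, IACC reaches within $\ell$ steps some $U_\sigma(M)$ with $J(\sigma)\ge J(\pi)-\beta$.*

**Theorem 1.** *Suppose the game has no unilateral ties and*

$$\frac{L_t^2}{4\eta\log t}\to\delta\in(0,\infty),$$

*where $\delta$ is not one of the finitely many values of $\kappa$. From every initial policy, IACC converges almost surely to a deterministic $\sigma$ with $\kappa(\sigma)<\delta$. Conversely, every such $\sigma$ is a trap.*

*Proof sketch:* By Lemmas 1 and 2, leaving $\sigma$ around time $t$ takes $t^{\delta/\kappa(\sigma)+o(1)}$ steps. If $\kappa(\sigma)<\delta$, the chances of leaving are summable. If $\kappa(\sigma)>\delta$, there is time to reach a better policy, which Lemma 3 rounds to a better deterministic one. This can happen only boundedly many times in succession. Full proofs are in Appendices A.2–A.6.

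Let $\delta^*$ be the least value of $\kappa$ over suboptimal deterministic policies. **If $\delta<\delta^*$, IACC converges almost surely to a global optimum. If $\delta>\delta^*$, it has a suboptimal trap.** In either case, the performance difference identity (Appendix A.1) shows that the limit in Theorem 1 is within $(n-1)\delta/(1-\gamma)$ of the optimal return.

### 4.2 Two Intuitive Examples

In the Climb Game, the payoffs are as follows.

| | $u_1$ | $u_2$ | $u_3$ |
|---|---|---|---|
| $u_1$ | 11 | −30 | 0 |
| $u_2$ | −30 | 7 | 6 |
| $u_3$ | 0 | 0 | 5 |

Suppose both agents try $u_1$ while near the strict equilibrium $\langle u_2,u_2\rangle$. Each decentralized critic reports an advantage near $-37$, and the centralized critic reports one near $+4$. By Proposition 1, IAC stays forever. With $L_t\sim(\log t)^{1/3}$, IACC converges almost surely to $\langle u_1,u_1\rangle$, from every initial policy and for every $\eta$. This game has a unilateral tie, so the last claim uses Theorem 3(b) below.

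The methods can also separate from the uniform policy. Let three agents choose between *safe* and *risky*. The payoff is $1,0,-2,2$ when $0,1,2,3$ agents choose risky. If an agent's teammates choose risky with probabilities $p,q\le1/2$, its own gain from risky over safe is

$$4pq-2\big(p(1-q)+q(1-p)\big)-(1-p)(1-q)\le-\tfrac14.$$

Hence every IAC update increases the gap in favor of safe, by at least $\frac\eta2\pi_i(\text{risky})^2$ before the floor. The only suboptimal pure equilibrium is all-safe, with $\kappa=1/2$. So for any $\eta$ and any $0<\delta<1/2$, from the uniform policy, IAC converges to payoff 1 on every sample path and IACC converges to payoff 2 almost surely.

## 5 Variance Analysis

Lyu et al. [1] split the excess variance into a part caused by teammates' actions and a part caused by their observations. We examine the long-run effect of each source.

### 5.1 Multi-Action Variance

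Teammates' random actions make escape possible. The next theorem gives its speed.

**Theorem 2.** *Let $\sigma$ be a suboptimal strict equilibrium of any fully observable game, and fix a sufficiently large $M$. Take $L_t\equiv L$ and start with all gaps equal to $L$. The time $\tau$ at which IACC first leaves $U_\sigma(M)$ satisfies*

$$\frac{\log\tau}{L^2}\to\frac1{4\eta\kappa(\sigma)}\quad\text{in probability as }L\to\infty.$$

*Under IAC, $\tau=\infty$.*

*Proof sketch:* Suppose $d$ agents have gap $u$, and their joint deviation has advantage $A>0$. It occurs at rate $e^{-du}$ and lowers their gaps by $2\eta A$. Unilateral deviations occur at rate $e^{-u}$ and push the gaps back up. Each step down thus has probability about $e^{-(d-1)u}$. The product over $u=L,L-2\eta A,\dots$ is about $\exp(-(d-1)L^2/(4\eta A))$, and the best deviation gives $\kappa$. Lemma 1 rules out any faster route. See Appendix A.7.

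For $\langle u_2,u_2\rangle$ in the Climb Game, $\tau=\exp((1+o(1))L^2/(16\eta))$. The miscoordination penalty of $-30$ does not affect the leading exponent.

### 5.2 Multi-Observation Variance

Now let agent $i$ see only a function $s_i$ of $s$, and index its logits and gaps by $s_i$. The critic still sees $s$. In place of full initial support, assume only that every $s$ is reachable. This covers every finite-horizon Dec-POMDP, with $s$ the joint history and $s_i$ the local history. A *centralized policy* may choose its joint action using all of $s$.

**Theorem 3.** *Let $L_t=o(\sqrt{\log t})$, with $L_t\ge3\log\log t$ for large $t$. For IACC, from every initial policy:*

*(a) Almost surely, if $\pi_t$ converges, then its limit is optimal among all centralized policies.*

*(b) Suppose each $s$ has a unique centrally optimal joint action $\sigma(s)$, and each $\sigma_i(s)$ depends only on $s_i$. Then $\pi_t\to\sigma$ almost surely.*

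*Proof sketch:* Any prescribed string of $O(L_t)$ samples has probability $t^{-o(1)}$, so such strings keep occurring. They eliminate any positive advantage that the critic can see, whether or not the actors can identify the history where it arises. See Appendix A.8.

In the Guess Game of [1], centralized control earns 10 and decentralized control earns at most 5. Under these schedules, IACC almost surely fails to converge there.

## 6 Discussion

### 6.1 When the Critics Agree

If $L_t^2/\log t\to\infty$, or there is no floor, Lemma 1 makes every strict equilibrium a trap for IACC too. In this regime the conclusion of [1] holds. Moreover, the escape exponent grows like $1/\eta$, so our results are consistent with short experiments in which both methods stay shadowed.

### 6.2 Assumptions

We assume exact critics, tabular actors, a constant step size and one sample per update. The proofs rely on the state-value baseline, which is described in [2] but absent from the displayed updates of [1]. They do not cover other baselines or learned critics, whose errors add further noise. The boundary case $\delta=\kappa(\sigma)$ is left open.

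### 6.3 The Overall Trade-off

The global guarantee is slow, because it requires the floor $e^{-L_t}$ to decay more slowly than any power of $t$. Theorems 1 and 2 show that IACC cannot avoid this cost in games with a suboptimal strict equilibrium. Theorem 3 adds a second cost: when private observations make decentralized control strictly worse, very slow decay prevents convergence.

## 7 Conclusion

Three conclusions follow: 1) exact critics with equal expected gradients can lead to different equilibria with probability one; 2) the quantity $\kappa$ determines which equilibria a centralized critic escapes and how long escape takes; 3) under sufficiently slow decay of exploration, a centralized critic permits convergence only to centrally optimal policies. Extending the threshold to learned critics is a natural next step.

## References

[1] X. Lyu, Y. Xiao, B. Daley, C. Amato. Contrasting centralized and decentralized critics in multi-agent reinforcement learning. AAMAS 2021.

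[2] X. Lyu, A. Baisero, Y. Xiao, B. Daley, C. Amato. On centralized critics in multi-agent reinforcement learning. JAIR 2023; arXiv:2408.14597.

[3] J. Foerster et al. Counterfactual multi-agent policy gradients. AAAI 2018.

[4] R. Lowe et al. Multi-agent actor-critic for mixed cooperative-competitive environments. NeurIPS 2017.

[5] C. Claus, C. Boutilier. The dynamics of reinforcement learning in cooperative multiagent systems. AAAI 1998.

[6] J. G. Kuba et al. Settling the variance of multi-agent policy gradients. NeurIPS 2021.

[7] Y. Wang et al. Off-policy multi-agent decomposed policy gradients. arXiv:2007.12322.

[8] J. Ye, C. Li, J. Wang, C. Zhang. Towards global optimality in cooperative MARL with the transformation and distillation framework. arXiv:2207.11143.

[9] A. Giannou et al. On the convergence of policy gradient methods to Nash equilibria in general stochastic games. arXiv:2210.08857.

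[10] M. Li, W. Lai, H. Wang. Characterizing oblivious common-reward multi-player bandits: universal stationarity, coordination traps, and certified global rates. arXiv:2610.29673.

[11] W. Chung, V. Thomas, M. C. Machado, N. Le Roux. Beyond variance reduction: understanding the true impact of baselines on policy optimization. ICML 2021.

[12] Z. Liu et al. Shared actors need not share critics: effects of value mismatch in parallel reinforcement learning. arXiv:2608.26481.

[13] X. Wang, T. Sandholm. Reinforcement learning to play an optimal Nash equilibrium in team Markov games. NeurIPS 2002.

[14] G. Chasparis, A. Arapostathis, J. Shamma. Aspiration learning in coordination games. arXiv:1110.4412.

[15] G. Chasparis. Aspiration-based perturbed learning automata. arXiv:1803.02751.

[16] R. Zhang et al. Equilibrium selection for multi-agent reinforcement learning: a unified framework. arXiv:2406.08844.

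[17] B. Hajek. Cooling schedules for optimal annealing. Mathematics of Operations Research, 1988.

[18] H. P. Young. The evolution of conventions. Econometrica, 1993.

[19] S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML 2002.

## A Proofs

### A.1 Preliminaries

Constants $c,C>0$ and $O(\cdot)$ may depend on the game, on $\eta$ and on parameters already fixed. They never depend on $L$, the time or the current policy. Probabilities are conditional on the past $\mathcal F_t$.

The functions $J$ and $A^\pi$ are continuous on the compact set of all product policies. Let $B>0$ bound every difference $|Q^\pi(s,\mathbf a)-Q^\pi(s,\mathbf a')|$.

Fix a deterministic $\sigma$. Let $m$ be the least gap and $m_s$ the least gap at $s$. For a deviation $(s,\mathbf a)$, put $D=\{(i,s,a_i):a_i\ne\sigma_i(s)\}$. Then

$$\pi(\mathbf a\mid s)=\pi(\sigma(s)\mid s)\,e^{-\sum_{k\in D}u_k},\qquad|A^\pi(s,\sigma(s))|\le B\sum_i\big(1-\pi_i(\sigma_i(s)\mid s)\big).\tag{2}$$

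If $m_s\ge0$, then $\pi(\sigma(s)\mid s)\ge K^{-n}$ and the last bound is $O(e^{-m_s})$.

The softmax score is $\mathbf 1\{b=a_i\}-\pi_i(b\mid s)$. So, before the floor, a sample $(s,\mathbf a)$ changes the gap $k=(i,s,b)$ by

$$\eta\hat A_i\,(z_k-w_k),\qquad z_k=1-\pi_i(\sigma_i(s)\mid s)+\pi_i(b\mid s)\le\min\{2,Ke^{-m_s}\}.\tag{3}$$

Here $w_k=0$ if $a_i=\sigma_i(s)$, $w_k=2$ if $a_i=b$, and $w_k=1$ otherwise. Gaps at other states do not change, and we set $w_k=0$ for them. When all gaps are nonnegative, the floor replaces each gap $u$ by $\min\{u,L_t\}$.

The performance difference identity [19] states that

$$V^{\pi'}(s)-V^\pi(s)=\mathbb E^{\pi'}_s\sum_{j\ge0}\gamma^jA^\pi(s_j,\mathbf a_j).$$

Suppose $A^\sigma\le0$ on the support of $\pi$. Applying the identity in both directions gives

$$\max_sA^\pi(s,\sigma(s))\ge(1-\gamma)\max_s(V^\sigma-V^\pi)(s)\ge(1-\gamma)\max_{s,\mathbf a}\pi(\mathbf a\mid s)\,|A^\sigma(s,\mathbf a)|.\tag{4}$$

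**Lemma 4.** *For each $\beta>0$ there is $C$ such that the following holds when $L_t\ge C$. Suppose all gaps are at least $-r$, where $r\ge0$. Consider consecutive IACC steps, each drawing some $(s,\sigma(s))$ with nonnegative advantage. Then no $m_s$ decreases, $\pi(\sigma(s)\mid s)\ge(e^{-r}/K)^n$ throughout, and at most $C(r+1)$ of the steps have advantage at least $\beta$.*

*Proof.* Let $g_{i,s}=\min_bu_{(i,s,b)}$ and $q_i=1-\pi_i(\sigma_i(s)\mid s)$. By (3), a step with advantage $A\ge0$ raises $g_{i,s}$ by at least $\eta Aq_i$. The floor then clips $g_{i,s}$ to $[-L_t,L_t]$, an interval containing its old value. Hence no $g_{i,s}$ decreases, which gives the first two claims.

If $A\ge\beta$, then (2) gives an agent with $q_i\ge\beta/(nB)$. Since $q_i\le Ke^{-g_{i,s}}$, this agent has $g_{i,s}\le\log(nBK/\beta)$. For large $L_t$, its $g_{i,s}$ rises by at least $\eta\beta^2/(nB)$. This can happen only $O(r+1)$ times for each pair $(i,s)$. ∎

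**Lemma 5.** *For each $\varepsilon>0$ there are $m_0(\varepsilon)$ and $c>0$ with the following property. Suppose $m\ge m_0(\varepsilon)$ at time $t$, and fix a deviation $(s,\mathbf a)$. With probability at least $c\exp(m-\sum_{k\in D}u_k)$, the next deviation drawn by IACC is $(s,\mathbf a)$ and occurs within $e^m$ steps. In that case, the gaps just afterwards satisfy*

$$\min\{u_k-\eta w_kA^\sigma(s,\mathbf a),\,L_t\}-\varepsilon\ \le\ u_k'\ \le\ u_k-\eta w_kA^\sigma(s,\mathbf a)+\varepsilon.$$

We call this event a *successful request* for $(s,\mathbf a)$.

*Proof.* While all gaps are at least $m-1$, a step without a deviation moves each gap by $O(e^{-2m})$, by (2) and (3). So $\lfloor e^m\rfloor$ such steps move it by $O(e^{-m})$, which is at most $\min\{1,\varepsilon/2\}$ for large $m$.

At each of these steps, deviations have total probability at most $Ce^{-m}$. The pair $(s,\mathbf a)$ has probability at least $\mu_0(eK)^{-n}e^{-\sum_Du_k}$. The probability bound follows from $\sum_{j<\lfloor e^m\rfloor}(1-Ce^{-m})^j\ge ce^m$.

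By (3) and continuity, the last step changes $u_k$ by $-\eta w_kA^\sigma(s,\mathbf a)+o(1)$ before the floor, as $m\to\infty$. ∎

### A.2 Proposition 1: Decentralized Critics Are Trapped

Let $\Delta$ be the least $|A^\sigma|$ over unilateral deviations. For large $M$, throughout $U_\sigma(M)$ we have $z_k\le1/2$, and $\hat A_i\le-\Delta/2$ whenever $a_i\ne\sigma_i(s)$. Since $\hat A_i$ has mean zero given $s$, its value at $a_i=\sigma_i(s)$ is at least $\frac\Delta2\pi_i(b\mid s)$ for each $b\ne\sigma_i(s)$.

By (3), every visit to $s$ raises the gap $(i,s,b)$ by at least $\frac{\eta\Delta}4\pi_i(b\mid s)^2$ before the floor. Thus gaps never decrease.

Almost surely, every state is visited infinitely often. A bounded gap would keep $\pi_i(b\mid s)$ bounded away from zero. If $L_t\to\infty$, it would then rise by a fixed amount infinitely often, a contradiction. ∎

### A.3 Lemma 1: Confinement

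Write $F=e^{-\phi}$ and $\Phi=\sum_kF(u_k)$. For both choices of $F$:

- $\phi$ is convex and increasing on $[0,\infty)$;
- $\phi'(v)\to\infty$ and $e^{-v}\phi'(v)\to0$;
- $F$ is convex for large arguments.

Condition on $\pi_t\in U_\sigma(M)$ and on the drawn state $s$, and put $v=m_s\ge M$. All $o(\cdot)$ terms below are uniform as $M\to\infty$. If a gap $u\ge v$ falls by at most $h=O(1)$, convexity bounds the rise in $F(u)$ by

$$F(v-h)-F(v)\le F(v)\big(e^{h\phi'(v)}-1\big).\tag{5}$$

We bound the expected rises before the floor in three cases.

1. *No deviation.* By (2) and (3), $h=O(e^{-2v})$. The contribution is $O(e^{-2v}\phi'(v)F(v))=o(e^{-v}F(v))$.

2. *Deviations with $A^\pi\le0$.* These have total probability $O(e^{-v})$, and (3) gives $h=O(e^{-v})$. The contribution is again $o(e^{-v}F(v))$.

3. *Deviations with $A^\pi>0$.* For large $M$, these have $d\ge2$ and arise only for the first choice of $F$. Fix $\kappa'>\kappa(\sigma)$ with $4\eta\lambda\kappa'<1$. By continuity $A^\pi\le\kappa'(d-1)$, so we may take $h=2\eta\kappa'(d-1)$. Each such deviation has probability at most $e^{-dv}$. By (5), it contributes at most
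$$Ne^{-v}F(v)\,e^{-(d-1)(1-4\eta\lambda\kappa')v}=o(e^{-v}F(v)).$$

For the decrease, consider the unilateral deviation belonging to a gap equal to $v$. It has probability at least $K^{-n}e^{-v}$. By strictness and (3), it raises that gap by at least a fixed positive amount. Since $\phi'\to\infty$, this at least halves the term $F(v)$.

The floor adds at most $NF(L_t)$ to $\Phi$. Therefore, for large $M$,

$$\mathbb E[\Phi_{t+1}\mid\mathcal F_t,s]\le\Phi_t-c\,e^{-v}F(v)+NF(L_t).\tag{6}$$

Initially $\Phi\le NF(M')$, and on exit $\Phi\ge F(M)$. Optional stopping gives (1).

Now assume $\sum_jF(L_j)<\infty$, and let $v_j$ be the value of $v$ at step $j$. Summing (6) up to the exit time shows that $\sum_je^{-v_j}F(v_j)<\infty$ on almost every run that never exits. Thus $v_j\to\infty$. Every state is drawn infinitely often, and a gap keeps its value until the next draw of its state, when it is at least $v_j$. So all gaps tend to infinity.

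It remains to show that $\sigma$ is a trap. On $U_\sigma(M)$, separating unilateral from larger deviations gives

$$A^\pi(s,\sigma(s))=\sum_{\mathbf a}\pi(\mathbf a\mid s)\big(Q^\pi(s,\sigma(s))-Q^\pi(s,\mathbf a)\big)\ge ce^{-m_s}-Ce^{-2m_s}\ge\tfrac c2e^{-m_s}.$$

Consider the sample sequence that cycles through the pairs $(s,\sigma(s))$. Since $L_t\to\infty$, Lemma 4 shows that every $m_s$ increases to infinity along it. Some finite prefix therefore makes (1) smaller than $1/2$ for $T=\infty$, and that prefix has positive probability. ∎

### A.4 Lemma 2: Escape

Call a deviation *profitable* if $A^\sigma>0$.

**Claim.** There are $M_0,\beta>0$ such that, for every profitable $(s,\mathbf a)$ and every $\pi$ whose gaps at states other than $s$ are at least $M_0$,

$$\max\{J(\pi)-J(\sigma),\ A^\pi(s,\mathbf a)\}\ge\beta.\tag{7}$$

First let $\pi$ equal $\sigma$ off $s$, and put $y=V^\pi(s)-V^\sigma(s)$. Then $V^\pi(s')-V^\sigma(s')=\omega(s')y$, where $\omega(s')\in[0,1]$ is the expected discount at the first visit to $s$ from $s'$, and $\omega(s)=1$. If $y>0$, full initial support gives $J(\pi)>J(\sigma)$. If $y\le0$, then

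$$A^\pi(s,\mathbf a)=A^\sigma(s,\mathbf a)-\big(1-\gamma\,\mathbb E[\omega(s')\mid s,\mathbf a]\big)y>0.$$

So the left side of (7) is positive on this compact set of policies. By continuity, it is bounded away from zero on a neighborhood of the set. This proves the claim.

Let $\bar L=(1+o(1))L$ bound $L_t$ from above. We construct an escape in three phases.

**Phase 1: raise the smallest gaps.** While $m<L-1$ and the unilateral deviation of a chosen least gap is unprofitable, request that deviation. Use Lemma 5 with a fixed tolerance $\varepsilon_0$. Each request succeeds with probability at least $c$.

Let $\Delta>0$ be the least $|A^\sigma|$ over unilateral deviations, and let $c_1=\min\{1,2\eta\Delta\}$. A success raises the chosen gap by at least $c_1-\varepsilon_0$ and lowers no gap by more than $\varepsilon_0$. It therefore multiplies $Z=\sum_ke^{-u_k}$ by at most

$$e^{\varepsilon_0}\big(1-(1-e^{-c_1})/N\big).$$

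Choose $\varepsilon_0$ so that this factor is less than 1, and set $M=\log N+\max\{M_0,m_0(\varepsilon_0)\}$. Then $Z\le Ne^{-M}$ throughout, so $m\ge M-\log N$ and Lemma 5 continues to apply. While the phase lasts, $Z\ge e^{-L}$. It thus ends after $O(L)$ requests, and succeeds with probability at least $e^{-O(L)}$.

Let $m_1$ be the least gap at the end. If $m_1<L-1$, the chosen least gap has a profitable unilateral deviation, which we call $(s,\mathbf a)$. Otherwise, let $(s,\mathbf a)$ be a profitable deviation minimizing $(d-1)/A^\sigma(s,\mathbf a)$. Put $\alpha=2\eta A^\sigma(s,\mathbf a)$ and fix $\varepsilon\in(0,1)$. In both cases, for large $L$,

$$\frac{d-1}{2\alpha}=\frac1{4\eta\kappa(\sigma)},\qquad u_k\le m_1+\varepsilon L\quad(k\in D).$$

Below, $C$ does not depend on $\varepsilon$.

**Phase 2: descend together.** Put $v_j=m_1-j(\alpha+\varepsilon)$. For $j=0,1,\dots$, request $(s,\mathbf a)$ with tolerance $\varepsilon$ as long as $v_{j+1}\ge\max\{M_0,m_0(\varepsilon)\}$. There are at most $\bar L/\alpha$ requests, and possibly none.

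After $j$ successes, all gaps are at least $v_j$. The gaps in $D$ are at most

$$m_1+\varepsilon L-j(\alpha-\varepsilon)\le v_j+C\varepsilon L.$$

By Lemma 5, request $j$ succeeds with probability at least $c\exp(-(d-1)v_j-C\varepsilon L)$. Since $\sum_jv_j\le\bar L^2/(2\alpha)+\bar L$, the phase succeeds with probability at least

$$\exp\Big(-\frac{\bar L^2}{4\eta\kappa(\sigma)}-C\varepsilon L^2-O(L)\Big).$$

At its end, all gaps are at least $M_0$ and the final $v_j$ is bounded independently of $L$. So the gaps in $D$ are at most $C\varepsilon L$ for large $L$.

**Phase 3: cross.** Draw $(s,\mathbf a)$ at consecutive steps until $J\ge J(\sigma)+\beta$. Gaps off $s$ do not change, so by (7) each draw has advantage at least $\beta$.

Let $\sigma'$ be $\sigma$ with its action at $s$ replaced by $\mathbf a$. The gaps relative to $\sigma'$ are at least $-C\varepsilon L$. By Lemma 4, at most $C(\varepsilon L+1)$ draws are needed, each with probability at least $\mu_0(e^{-C\varepsilon L}/K)^n$. This phase succeeds with probability at least $\exp(-C\varepsilon^2L^2-O(L))$.

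The three phases take $O(Le^{\bar L})\le e^{2L}$ steps. Multiplying their probabilities proves the lemma, because $\varepsilon$ is arbitrary and $M,\beta$ do not depend on it. ∎

### A.5 Lemma 3: Rounding

For a fixed sample, an update multiplies $\pi_i(b\mid s)$ by

$$\exp\big(\eta A^\pi(s,\mathbf a)(\mathbf 1\{b=a_i\}-\pi_i(b\mid s))\big).$$

It then raises each weight to at least $e^{-L_t}$ times the largest, and normalizes. This map is continuous in $(\pi,e^{-L_t})$, including at policies with zero entries and at $e^{-L_t}=0$.

Fix any product policy $\bar\pi$, and first run without a floor, so that supports are preserved. Let $\sigma$ be an optimal deterministic policy of the MDP restricted to the support of $\bar\pi$. Then $J(\sigma)\ge J(\bar\pi)$, and (4) applies. The gaps lie in $[-r,\infty]$ for some finite $r\geq0$. The proof of Lemma 4 is unaffected by infinite gaps.

While $\pi\notin U_\sigma(M+1)$, draw the pair $(s,\sigma(s))$ of largest advantage. By (2) and Lemma 4, some unilateral deviation has probability at least $(e^{-r}/K)^ne^{-M-1}$ at its state. Its value of $A^\sigma$ is nonzero, so (4) bounds the drawn advantage below by a positive constant. By Lemma 4, the procedure ends. Thus a finite sample sequence of positive probability takes $\bar\pi$ into $U_\sigma(M+1)$.

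By continuity, for all large $L_t$, the same sequence takes every $\pi$ in a neighborhood of $\bar\pi$ into $U_\sigma(M)$, with probability bounded away from zero. Shrink the neighborhood so that $J(\pi)\le J(\sigma)+\beta$ on it. Finitely many such neighborhoods cover the policy space, which gives $p$ and $\ell$. ∎

### A.6 Theorem 1: The Threshold

Call $\sigma$ *stable* if $\kappa(\sigma)<\delta$, and *unstable* otherwise. A stable $\sigma$ is a strict equilibrium. Choose $\lambda$ strictly between $1/(4\eta\delta)$ and $1/(4\eta\kappa(\sigma))$. Then $e^{-\lambda L_t^2}=t^{-4\eta\delta\lambda+o(1)}$ is summable, so $\sigma$ is a trap by Lemma 1.

Let $E$ be the event of convergence to a stable policy, and let $W$ be the union of $U_\sigma(M')$ over stable $\sigma$. By Lemma 1, for large $M'$ and $t$, we have $\Pr(E\mid\mathcal F_t)\ge1/2$ whenever $\pi_t\in W$. Lévy's zero–one law gives $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$. It therefore suffices to show that $W$ is almost surely visited at arbitrarily late times.

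Work in the interval $[T,2T]$ with $L=L_T$. There $L\le L_t\le(1+o(1))L$, and $\log T=(1+o(1))L^2/(4\eta\delta)$. Choose $0<\Lambda<1/(4\eta\delta)$ with $\Lambda\ge1/(4\eta\kappa(\sigma))$ for all unstable $\sigma$. Let $\beta$ be the least of their constants in Lemma 2, and fix a small $\zeta>0$.

**Claim.** Let $\sigma$ be unstable, and let $M'$ and then $T$ be large. From $U_\sigma(M')$, IACC reaches $\{J\ge J(\sigma)+\beta\}$ within $e^{\Lambda L^2}$ steps with probability at least $e^{-4\zeta L^2}$.

If $\kappa(\sigma)=\infty$, this follows from Lemma 2. Otherwise $\sigma$ is a strict equilibrium. Put $\lambda=1/(4\eta\kappa(\sigma))-\zeta$, with $\zeta$ small enough that $\lambda>\zeta$. Choose $M$ large enough for Lemmas 1 and 2, and so that $J<J(\sigma)+\beta$ on $U_\sigma(M)$.

Consider $H=\lceil e^{(\lambda-\zeta)L^2}\rceil$ blocks of $\lceil e^{2L}\rceil$ steps. For large $M'$ and $T$, (1) shows that the run stays in $U_\sigma(M)$ through all blocks with probability at least $1/2$. Let $E_j$ be the event that it stays until the start of block $j$ and reaches the target during that block. These events are disjoint, and Lemma 2 gives $\Pr(E_j)\ge\frac12e^{-(\lambda+2\zeta)L^2}$. Summing over $j\le H$ proves the claim.

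Starting from any policy, alternate Lemma 3 (with parameters $M'$ and $\beta/2$) and the claim. The returns of the successive deterministic policies strictly increase. If there are $P$ deterministic policies, a stable one is reached after at most $P$ rounds. Thus, from any policy, $W$ is reached within $e^{(\Lambda+\zeta)L^2}$ steps with probability at least $e^{-5P\zeta L^2}$.

Take $\zeta$ so small that $\Lambda+(5P+1)\zeta<1/(4\eta\delta)$. Splitting $[T,2T]$ into such attempts gives

$$\Pr(W\text{ is missed on }[T,2T])\le\exp\big(-cT\,e^{-(\Lambda+(5P+1)\zeta)L^2}\big)\to0.$$

Hence, for every $T_0$, the probability of never visiting $W$ after $T_0$ is zero. ∎

### A.7 Theorem 2: Escape Time

For the lower bound, fix $0<\lambda<1/(4\eta\kappa(\sigma))$. Apply Lemma 1 with a constant $M_1\ge M$ in place of $M$, and with $M'=L$. Leaving $U_\sigma(M)$ requires leaving $U_\sigma(M_1)$, so

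$$\Pr(\tau\le T)\le N(T+1)\,e^{\lambda M_1^2-\lambda L^2}.$$

This tends to zero for $T=\lfloor e^{\lambda'L^2}\rfloor$ with any $0<\lambda'<\lambda$.

For the upper bound, take $M$ large enough for Lemma 2, and so that $J<J(\sigma)+\beta$ on $U_\sigma(M)$. Every block of $\lceil e^{2L}\rceil$ steps that starts in $U_\sigma(M)$ then contains an exit with probability at least $p_L=\exp(-(1+o(1))L^2/(4\eta\kappa(\sigma)))$. So $\mathbb E\tau\le\lceil e^{2L}\rceil/p_L$, and Markov's inequality gives the upper bound.

The statement for IAC is Proposition 1. ∎

### A.8 Theorem 3: Partial Observability

The gaps "at $s$" are now those indexed by the local histories $s_i$. Equations (2)–(4) and Lemma 4 hold unchanged. The drift bound (6) was proved conditionally on $s$, so it and (1) also hold.

Every $s$ is reachable in boundedly many steps, so the floor gives $\mu^{\pi_t}(s)\ge ce^{-CL_t}=t^{-o(1)}$. By the conditional Borel–Cantelli lemma, every $s$ is drawn infinitely often. The convergence statement of Lemma 1 therefore holds as well.

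On $[T,2T]$, put $L=L_{2T}$. All gaps, relative to any deterministic decentralized policy, are at least $-L$. Any string of $O(L)$ samples, even one chosen adaptively, has probability at least $e^{-O(L^2)}=T^{-o(1)}$. The interval contains $T^{1-o(1)}$ disjoint blocks of that length. So, with probability tending to one, some block follows its prescribed string.

(a) Fix $(s,\mathbf a)$ and $\beta>0$. Prescribe $\lceil C(L+1)\rceil+1$ consecutive draws of $(s,\mathbf a)$, with $C$ from Lemma 4. Apply that lemma to a deterministic decentralized policy that plays $\mathbf a$ at $s$. It shows that $A^{\pi_t}(s,\mathbf a)<\beta$ at one of these draws. Hence, almost surely,

$$\liminf_tA^{\pi_t}(s,\mathbf a)\le0\quad\text{for all }(s,\mathbf a).$$

Any limit $\pi$ then has $A^\pi\le0$ everywhere. By the performance difference identity, no centralized policy does better.

(b) Here $A^\sigma<0$ on every deviation. For $F(u)=\exp(-e^{u/2})$, we eventually have $F(L_t)\le\exp(-(\log t)^{3/2})$, which is summable. By Lemma 1, there is an $M'$ such that every sufficiently late visit to $U_\sigma(M')$ is followed by convergence to $\sigma$ with probability at least $1/2$.

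Outside $U_\sigma(M')$, some agent deviates at some state with probability at least $e^{-M'}/2$. Some deviation at that state therefore has probability at least $e^{-M'}/(2K^n)$. By (4), $\max_sA^\pi(s,\sigma(s))\ge\beta$ for a constant $\beta>0$.

Prescribe the maximizing pair at each step. By Lemma 4, this reaches $U_\sigma(M')$ in $O(L)$ steps. So $U_\sigma(M')$ is almost surely visited at arbitrarily late times, and Lévy's zero–one law completes the proof. ∎
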